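# Integrability and chaos in finite pulse-coupled networks of excitable neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $N$ identical excitable quadratic integrate-and-fire neurons, fully coupled by instantaneous excitatory pulses of size $J$, can fire chaotically. We answer this for every $N\ge3$ and every $J>2\sin(\pi/N)$, that is, for all couplings above the onset of splay states. The network is integrable when $N=3$ and in one sporadic case, $N=4$, $J=2$. In every other case there are horseshoes arbitrarily close to the fast splay state. This state is nevertheless Lyapunov stable, the sporadic integrable network being the only exception. For $N\ge4$ and $2\sin(\pi/N)<J<2$, the slow splay state has a homoclinic tangle, and the basin of the quiescent state has a boundary of larger Hausdorff dimension than a hypersurface. For fixed $N$ and $J$, positive entropy and the fractal boundary persist when the $\delta$-pulses are replaced by sufficiently short step pulses.

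## 1. Introduction

Globally coupled quadratic integrate-and-fire (QIF) neurons are usually regarded as a solvable model. For infinite networks with instantaneous synapses, the firing rate equations of [15] form a planar flow, which cannot be chaotic. For $N$ identical neurons, the theory of Watanabe and Strogatz [24, 13] supplies $N-3$ constants of motion. The map from one spike to the next has dimension $N-1$, so it is just one constant short of being integrable.

Dipoppa, Krupa, Torcini and Gutkin [6] derived this map for excitable neurons, whose self-sustained activity is a model of working memory. They found a fast and a slow splay state, which they computed explicitly for $N\le4$. For $\delta$-pulses the fast state is neutral in all directions, so linear analysis does not determine the dynamics near it. They left open its Lyapunov stability and the structure of the separatrix between sustained activity and rest.

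Here we ask whether the missing constant of motion exists. The answer depends on $N$ and $J$ in an unexpected way, and it also bears on both of these questions.

Chaos among identical units has been observed numerically with delays [20], with two populations [18], with higher coupling harmonics [2], and in Josephson arrays [13]. Identical theta neurons with smooth pulses are studied in [12]. We know of no earlier proof of chaos, or of integrability, for the network of [6] with $N\ge3$.

Horseshoes accumulate at a generic elliptic point [25], but this does not decide any given parameter value. For specific rational maps, Cima, Gasull and Mañosa [4], following Lowther, exclude smooth first integrals by combining a nonzero Birkhoff coefficient with finiteness of periodic points. We use the same two ingredients. We pass from them to chaos through Angenent's theorem [1] and Ushiki's argument against saddle connections [23]; compare [17] for the standard map. The step specific to the network is a calculation on states with $N-1$ synchronized neurons. It excludes invariant algebraic curves, and it fails exactly in the integrable cases.

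The model and the results are presented in §2, and the map is reduced to the plane in §3. The integrable networks are treated in §4, and the algebraic obstruction for all others in §5. The slow and fast splay states are the subjects of §6 and §7. Extensions are given in §8 and open points in §9. Two technical proofs are deferred to §A and §B.

## 2. Model and Dynamical Regimes

With time measured in units of the membrane time constant, the network is
$$\dot v_i=v_i^2-1+J\sum_n\delta(t-t_n),\qquad i=1,\dots,N. \tag{1}$$
A neuron that reaches $+\infty$ emits a spike and restarts from $-\infty$. The $t_n$ are the spike times of the whole network, and $J$ is the parameter $J_\delta$ of [6]. A neuron rests at $-1$ and has its threshold at $+1$. We consider only states with distinct potentials.

Just after a pulse, list the potentials of the neurons that did not fire as $v_1>\dots>v_{N-1}$. If $v_1\le1$, there are no further spikes. Otherwise the next spike comes after the time $T$ given by $\coth T=v_1$. During this time a potential $v$ moves to $(v_1v-1)/(v_1-v)$. Adding the pulse and relabeling gives the event-driven map $F$ of [6]:
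$$v_i'=J-v_1+\frac{v_1^2-1}{v_1-v_{i+1}}\quad(1\le i\le N-2),\qquad v_{N-1}'=J-v_1. \tag{2}$$

Splay states are the fixed points of $F$. **Unless stated otherwise, $N\ge3$ and $J>2\sin(\pi/N)$.** As shown in §3, there is then a *fast* splay state, and for $J<2$ also a *slow* one. Both lie on an invariant surface $\Sigma$.

A *horseshoe* is a compact hyperbolic set of a surface map on which some iterate is conjugate to the full shift on two symbols. It has positive topological entropy, and its orbits fire forever.

**Theorem 1.** *(a) If $N=3$, then $K\circ F=K$, and if $(N,J)=(4,2)$, then $\Phi\circ F=-\Phi$, where*
$$K=\frac{\big((v_1-J)^2-1\big)(v_2^2-1)}{v_1-v_2},\qquad \Phi=\frac{(v_1-3)(v_2-1)(v_3+1)}{v_1-v_3}.$$
*In these cases every compact invariant set of $F$ has zero topological entropy.*

*(b) In all other cases, every neighborhood of the fast splay state contains a horseshoe of $F|_\Sigma$.*

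**Theorem 2.** *The fast splay state is a Lyapunov stable fixed point of $F$ if and only if $(N,J)\ne(4,2)$.*

Let $\mathcal B\subset\mathbb R^{N-1}$ be the basin of the quiescent state. It is the open set of states for which $v_1<1$ after finitely many spikes.

**Theorem 3.** *Let $N\ge4$ and $2\sin(\pi/N)<J<2$. The slow splay state is a saddle of $F|_\Sigma$ with a transverse homoclinic orbit, and $\dim_H\partial\mathcal B>N-2$.*

## 3. Event-Driven Map

### 3.1. Reduction to the plane

Each step applies one Möbius transformation to the $N$ points $v_1,\dots,v_{N-1},\infty$ and shifts their labels cyclically. Call two states equivalent if they differ by an increasing affine map. The classes are two-dimensional and will be called *leaves*. They are the level sets of the Watanabe–Strogatz constants [13]. The map $F$ permutes the leaves, and $F^N$ preserves each of them. The leaf of the regular $N$-gon,
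$$\Sigma=\{v_i=\alpha+\beta\cot(i\pi/N):\ \alpha\in\mathbb R,\ \beta>0\},$$
is preserved by $F$ itself.

On any leaf we use the coordinates $x=J/2-v_{N-1}$ and $y=v_1-J/2$. Then (2) reads
$$f(x,y)=\Big(y,\ -y+\frac{c\,Q(y)}{x+y}\Big),\qquad Q(y)=\Big(y+\frac J2\Big)^2-1, \tag{3}$$
where $c=(v_1-v_{N-1})/(v_1-v_2)$ is constant on the leaf. The Jacobian of (3) is $(x'+y')/(x+y)$. Hence the area form $dx\wedge dy/(x+y)$ is preserved, whatever the leaf.

From now on $f=F|_\Sigma$, for which $c=4\cos^2(\pi/N)$. Its orbits $(x_{n-1},x_n)$ are the solutions of
$$(x_{n+1}+x_n)(x_n+x_{n-1})=c\,Q(x_n). \tag{4}$$
This recurrence is unchanged by $n\mapsto-n$. Equivalently, reflection in the diagonal conjugates $f$ to $f^{-1}$.

Put $a=1-J/2$. Let $\mathcal P$ be the set of points whose two-sided orbit stays in $\{x>a,\ y>a,\ x+y>0\}$. These orbits are persistent solutions of (1), and $f$ is a local analytic diffeomorphism along them.

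### 3.2. Splay states

At a fixed point of $F$, a Möbius map permutes the $N$ points cyclically. It is therefore conjugate to a rotation, and the state lies in $\Sigma$. The fixed point equation $4x^2=cQ(x)$, with $x>0$ and $x+J/2=\coth T$, becomes
$$J=2\,\frac{\cosh T-\cos(\pi/N)}{\sinh T}. \tag{5}$$
The right side decreases from $\infty$ to $2\sin(\pi/N)$, a value reached when $\cosh T\cos(\pi/N)=1$. It then increases to $2$. This gives the fast state $(x_+,x_+)$ and, for $J<2$, the slow state $(x_-,x_-)$, with $0<a<x_-<x_+$.

At either state $Df$ has determinant $1$ and trace
$$\kappa=\frac{cQ'(x)}{2x}-2=4\cos(\pi/N)\cosh T-2. \tag{6}$$
The slow state has $\kappa>2$ and is a saddle. The fast state has $0<\kappa<2$ and $\kappa+2>c$. Its multipliers are $e^{\pm i\omega}$, with $0<\omega<\pi/2$.

## 4. Integrable Networks

*Proof of Theorem 1(a).* For every $N$ we have $v_1'-v_{N-1}'=(v_1^2-1)/(v_1-v_2)$. For $N=3$,
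$$(v_1'-J)^2-1=\frac{(v_1^2-1)(v_2^2-1)}{(v_1-v_2)^2},\qquad v_2'^2-1=(v_1-J)^2-1,$$
so $K'=K$. For $(N,J)=(4,2)$,
$$v_1'-3=\frac{(v_1+1)(v_2-1)}{v_1-v_2},\quad v_2'-1=\frac{(v_1-1)(v_3+1)}{v_1-v_3},\quad v_3'+1=3-v_1,$$
so $\Phi'=-\Phi$.

Neither function is constant on a leaf. An ergodic measure of $F^N$ is therefore carried by an algebraic curve. If the measure has no atoms, the map permutes the components of positive measure and lifts to an automorphism of their compact normalizations. Such automorphisms have zero entropy, and the variational principle completes the proof. ∎

The first of these maps is of the type introduced in [21]. Maps that exchange the level curves of an integral in pairs, as the second does, are studied in [10].

*Instability in Theorem 2.* Let $(N,J)=(4,2)$. The splay state is $v=(3,1,-1)$, so $x_+=2$, $\kappa=1$ and $\omega=\pi/3$. On $\Sigma$,
$$\Phi=\frac{(x-2)(y-2)(x-y)}{2(x+y)}.$$
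Divide $x-2$ and $y-2$ by $(2x+2y)^{1/3}$ and make a linear change of variables. This gives a local coordinate $z\in\mathbb C$ in which $\Phi=\operatorname{Re}z^3$.

The map $f^6$ is tangent to the identity and preserves $\Phi$. Near $0$ it therefore preserves each of the six sectors where $\Phi\ne0$. Within a sector, each level set is a single trajectory of the Hamiltonian flow of $\Phi$, and it leaves the neighborhood in both directions. Since $f^6$ commutes with this flow, it acts on the trajectory as a time shift. Thus a point of a sector whose orbit remains near $0$ is fixed by $f^6$.

Stability would then force $f^6=\mathrm{id}$ on an open set, and hence as a rational map. This is contradicted by the following solution segment of (4):
$$\tfrac{49}{15},\ \tfrac76,\ \tfrac12,\ 1,\ 3,\ \tfrac92,\ \tfrac{33}{10}.\qquad∎$$

## 5. Absence of Invariant Algebraic Curves

In this section $N\ge4$ and $(N,J)\ne(4,2)$, and $f$ is regarded as a birational map of $\mathbb C^2$.

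### 5.1. Drift of the cluster states

The line $x+y=0$ corresponds to a cluster of $N-1$ synchronized neurons. In one cycle the remaining neuron receives $N-1$ pulses, while the cluster receives only one. The resulting drift of $(N-2)J$ is the obstruction to integrability. We follow it in the manner of singularity confinement [8, 9].

For a solution of (4), write $u_n=x_n+J/2$ and $s_n=x_n+x_{n-1}$.

**Lemma 4.** *Let $(x_n)$ be a solution of (4) by germs of meromorphic functions at a point $P$ of a Riemann surface, with no $s_n$ identically zero. If $s_1(P)=0$ and $u_1(P)=b\in\mathbb C\setminus\{\pm1\}$, then*
$$s_{N+1}(P)=0,\qquad u_{N+1}(P)=b-(N-2)J.$$

*Proof.* Let $v^{(n)}$ be the point of the complexified leaf $\Sigma$ with coordinates $(x_{n-1},x_n)$. These points obey (2). The differences of the components of $v^{(n)}$ are nonzero constant multiples of $s_n$. Let $\nu$ be the order of $s_1$ at $P$.

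We claim that, for $2\le n\le N$, component number $N+1-n$ of $v^{(n)}$ has the value $(n-1)J-b$ at $P$. All the other components have poles of order $\nu$, with distinct leading coefficients. For $n=2$ this follows from (2), because $b^2\ne1$.

Assume the claim for some $n<N$. Then $v_1$ has a pole, say with leading coefficient $e_1$. The transformation $v\mapsto J+(v_1v-1)/(v_1-v)$ adds $J$ to the finite value. It sends a pole with leading coefficient $e$ to one whose leading coefficient has reciprocal $1/e-1/e_1$. For the new last component $J-v_1$, this reciprocal is $-1/e_1$. These numbers are distinct and nonzero, which proves the claim.

At $n=N$, only $v_1$ is finite. By (2), every component of $v^{(N+1)}$ then has the value $J-v_1(P)=b-(N-2)J$. ∎

**Proposition 5.** *Let $q\ge1$. No irreducible algebraic curve $C\subset\mathbb C^2$ contains infinitely many points $z\in\mathcal P$ with $f^q(z)\in C$.*

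*Proof.* Suppose that $C$ does. The Zariski closures of its iterates form a finite cycle of irreducible curves, each mapped birationally to the next. None of them is the line $x+y=0$.

Let $\sigma$ be the automorphism induced by $f$ on the disjoint union of their compact normalizations. The meromorphic functions $x_n=y\circ\sigma^n$ solve (4). Since $x+y$ has finitely many zeros, for every point $P$ the set
$$\{u_n(P):\ s_n(P)=0\ \text{ or }\ s_{n+1}(P)=0\} \tag{7}$$
is finite.

Take $w=1$ if $J\neq2$, and $w=-1$ if $J=2$. The function $u_0$ is nonconstant on some component, so $u_0(P)=w$ at some point $P$. By (4), $s_0s_1$ vanishes at $P$. Reversing the sequence does not change (7), so we may assume $s_1(P)=0$. Then $u_1(P)=J-w$. Put
$$b_k=J-w-k(N-2)J,\qquad k\ge0.$$

- If $J\ne2$, then $b_0=J-1\ne\pm1$, and $b_k\le-J-1$ for $k\ge1$.
- If $J=2$, then $N\ge5$. Hence $b_0=3$, and $b_k\le-3$ for $k\ge1$.

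Thus Lemma 4 applies indefinitely, and all the distinct numbers $b_k$ belong to (7). This is a contradiction. ∎

For $N=3$, and for $(N,J)=(4,2)$, the sequence $b_k$ meets $\pm1$ for both choices of $w$. This is how the integrable networks escape the argument.

### 5.2. Connections

Let $p\in\mathcal P$ be a fixed point of $g=f^q$. A *stable curve* at $p$ is a holomorphic map $\varphi$ from a domain $U\subset\mathbb C$ into a small complex neighborhood of $p$, with $g\circ\varphi=\varphi\circ L$, of one of two types.

- *Hyperbolic.* Here $U$ is a disc about $0$, $L(t)=\lambda t$ with $0<\lambda<1$, and $\varphi$ is injective.
- *Parabolic.* Here $U=S_R:=\{\operatorname{Re}t+|\operatorname{Im}t|>R\}$ and $L(t)=t+1$. The map $\varphi$ is injective on some set $\{|\arg t|<\epsilon,\ \operatorname{Re}t>R'\}$.

An *unstable curve* is a stable curve of $g^{-1}$. The local invariant manifolds of a saddle with positive multipliers are curves of hyperbolic type. For that type, the next argument is essentially Ushiki's [23].

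**Lemma 6.** *No arc in $\mathcal P$ has one $g$-iterate on a stable curve $\varphi_+$ and another on an unstable curve $\varphi_-$. The two curves may belong to different fixed points.*

*Proof.* Suppose there is such an arc. By Proposition 5, neither $\varphi_+$ nor $\varphi_-$ has its image in an algebraic curve. Their compositions with rational maps are therefore well defined. The formulas
$$\varphi_\pm=g^{\mp n}\circ\varphi_\pm\circ L_\pm^n$$
extend them to holomorphic maps $\mathbb C\to\mathbb P^1\times\mathbb P^1$. Each extension is injective off a countable set, since applying $g^{\pm n}$ moves any two parameters into the domain of injectivity.

The analytic set $\{(t,t')\in\mathbb C^2:\varphi_-(t)=\varphi_+(t')\}$ is uncountable, so it has a one-dimensional irreducible component $Z$. On the normalization of $Z$, both projections are nonconstant and injective off a countable set. Being open maps, they are injective. Thus $Z$ is the graph of a biholomorphism $h$ between two domains in $\mathbb C$.

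Glue two copies of $\mathbb C$ by $h$. Since $Z$ is closed, the result is a Hausdorff, connected Riemann surface $S$. The maps $\varphi_\pm$ define one holomorphic map on $S$. Its image is not algebraic, so $S$ is not compact.

By uniformization and Liouville's theorem, the universal cover of $S$ is $\mathbb C$. Each inclusion $\mathbb C\to S$ lifts to an injective entire function and is therefore onto. Hence $h$ is an affine automorphism of $\mathbb C$.

From $\varphi_-=\varphi_+\circ h$ we obtain $h\circ L_-^{-1}=L_+\circ h$. Comparing derivatives shows that both curves are parabolic, and then $h(t)=t_0-t$. Consequently $\varphi_+$ is bounded on $S_R\cup(t_0-S_R)$ for large $R$. This set has bounded complement, so $\varphi_+$ is rational. Its image is then algebraic, a contradiction. ∎

## 6. The Slow Splay State and the Separatrix

We now prove Theorem 3. Let $\lambda>1$ be the unstable multiplier of the slow state. Its unstable manifold is parametrized by $(X(t/\lambda),X(t))$, where $X(t)=x_-+t+O(t^2)$ and $x_n=X(\lambda^nt)$ solves (4). By (4), $X$ extends meromorphically to $\mathbb C$.

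**The branch $t<0$ reaches rest.** We have $cQ(x)<4x^2$ for $x<x_-$. If $a<x_n<x_{n-1}$ and $x_n<x_-$, then (4) gives $x_{n+1}+x_n<2x_n$. Hence an orbit on this branch decreases for as long as it exceeds $a$. It cannot converge in $[a,x_-)$, where $4x^2=cQ(x)$ has no root. Apart from countably many $t$, it never equals $a$. So the branch meets $\mathcal B$.

**The branch $t>0$ turns back.** Suppose that an orbit on this branch were nondecreasing for all $n$.

If it is unbounded, put $\rho_n=x_{n+1}/x_n\ge1$. Then $(1+\rho_n)(1+1/\rho_{n-1})\to c<4$. Since $(1+\rho)(1+1/\rho)\ge4$, this gives
$$\frac{1+\rho_n}{1+\rho_{n-1}}\le \frac c4+o(1),$$
which is impossible.

If it is bounded, it converges to $x_+$ without reaching it. Put $\rho_n=(x_+-x_{n+1})/(x_+-x_n)\in(0,1]$. Linearizing (4) gives $\rho_n+(1+o(1))/\rho_{n-1}=\kappa$, where $\kappa<2$ is the trace at the fast state. Thus $\rho_n-\rho_{n-1}\le\kappa-2+o(1)$, which is again impossible.

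As long as $X(t)\ge X(t/\lambda)$, the denominators in (3) are at least $2x_-$, so no pole is encountered. There is therefore a first $t_0>0$ at which $X(t)-X(t/\lambda)$ changes sign. The corresponding point $z_0$ lies on the diagonal. By reversibility it is homoclinic, as in [5]. Its orbit satisfies $x_n\ge x_-$, so $z_0\in\mathcal P$.

**The manifolds cross.** Use the coordinates $d=y-x$ and $s=x+y$. The stable manifold is the mirror image of the unstable one under $d\mapsto-d$.

If the unstable manifold is tangent to the diagonal at $z_0$, the two manifolds are graphs $d=\pm k(s)$, and $k$ changes sign. Otherwise they are graphs $s=k(\pm d)$. The odd analytic function $k(d)-k(-d)$ is not identically zero, by Lemma 6, so it changes sign. In both cases the manifolds cross with finite order of contact.

**Transversality.** This step is classical [3], and we recall the reason. In Moser's analytic coordinates at the saddle [16],
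$$f(\xi,\zeta)=\big(\xi\Lambda(I),\ \zeta/\Lambda(I)\big),\qquad I=\xi\zeta,\quad\Lambda(0)=\lambda.$$
An unstable arc crosses the stable axis at $(0,\zeta_0)$, and a stable arc crosses the unstable axis at $(\xi_0,0)$. We may take $\xi_0,\zeta_0>0$. Their halves in $I>0$ are given by functions $\zeta(I)$ and $\xi(I)$, analytic in a fractional power of $I$. The $n$th image of the first arc meets the second where
$$\log I+n\log\Lambda(I)-\log\xi(I)-\log\zeta(I)=0.$$
For large $n$ there is a root $I\asymp\lambda^{-n}$, and the derivative there is $I^{-1}(1+o(1))$. This intersection is transverse.

**The basin boundary.** Both the transverse homoclinic orbit and the entry of the unstable manifold into the open set $\mathcal B$ persist for $F^N$ on all leaves near $\Sigma$. On such a leaf, the Smale–Birkhoff theorem gives a horseshoe $\mathcal H$ containing the saddle $p$.

By the inclination lemma, $W^s(p)\subset\overline{\mathcal B}$. Since $W^s(p)$ is dense in $W^s(\mathcal H)$, also $W^s_{\rm loc}(\mathcal H)\subset\overline{\mathcal B}$. Points of $W^s_{\rm loc}(\mathcal H)$ fire forever, so they belong to $\partial\mathcal B$. The local stable set of a horseshoe has Hausdorff dimension greater than $1$ [19, Ch. 4].

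Hence, for some $\epsilon>0$, the leaves that meet $\partial\mathcal B$ in dimension greater than $1+\epsilon$ have positive outer measure in the $(N-3)$-dimensional space of leaves. The slicing inequality [14, Thm. 7.7] gives $\dim_H\partial\mathcal B\ge N-2+\epsilon$. ∎

For $N=3$ the same construction gives a homoclinic orbit, but both manifolds lie on one cubic curve $K=\text{const}$.

## 7. Stability and Chaos near the Fast Splay State

We recall Birkhoff's normal form and Moser's twist theorem [22, §§23, 32–34]. Suppose that an analytic area-preserving map has a fixed point with multipliers $e^{\pm i\omega}$, and that $e^{ij\omega}\ne1$ for $1\le j\le2m+2$. In suitable analytic symplectic coordinates it is
$$z\mapsto z\exp i\big(\omega+B_1|z|^2+\dots+B_m|z|^{2m}\big)+O(|z|^{2m+2}). \tag{8}$$
If some $B_j\neq0$, the fixed point is surrounded by arbitrarily small analytic invariant circles. They are graphs over $\arg z$, with distinct irrational rotation numbers. Each of them persists under sufficiently small analytic area-preserving perturbations defined on a neighborhood of the disc it bounds.

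The next statement is proved in §A.

**Proposition 7.** *If $(N,J)\ne(4,2)$, then $f$ has the form (8) at the fast splay state, with $B_m\ne0$ for $m=1$ or $m=2$.*

### 7.1. Lyapunov stability

Let $(N,J)\ne(4,2)$, and choose a small invariant circle of $f^N$ given by the twist theorem. In the coordinates $(x,y)$, the restriction of $F^N$ to a nearby leaf is analytically close to $f^N$. By §3.1 it preserves the same area form. So it has an invariant circle close to the chosen one.

The discs bounded by these circles form an arbitrarily small $F^N$-invariant neighborhood of the splay state in $\mathbb R^{N-1}$. Together with §4, this proves Theorem 2. ∎

### 7.2. Horseshoes

We use three known results.

- An area-preserving twist map of a closed annulus with zero topological entropy has an essential invariant circle for every rotation number between those of the boundaries (Angenent [1]).
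- Such circles are Lipschitz graphs (Birkhoff; see [11, Ch. 13]).
- Every neighborhood of a compact invariant set of positive entropy of a smooth surface diffeomorphism contains a horseshoe (Katok; see [11, Supplement]).

*Proof of Theorem 1(b).* Put $\theta=\arg z$ and $I=|z|^2$ in (8). By Proposition 7, $\partial\theta'/\partial I\ne0$ for small $I>0$. Replacing $I$ by $-I$ if necessary, we take this derivative positive. Let $\mathcal A\subset\mathcal P$ be the annulus between two small invariant circles. By Katok's theorem it suffices to show that $f|_{\mathcal A}$ has positive entropy.

Suppose that the entropy is zero. Then $\mathcal A$ contains an invariant Lipschitz graph $\Gamma$ with rational rotation number, so some $g=f^q$ has fixed points on $\Gamma$. There are finitely many. Otherwise $g$ would be the identity, or would fix an irreducible algebraic curve through infinitely many of them, and both contradict Proposition 5. Take an arc $\gamma$ of $\Gamma$ between consecutive fixed points. Its points converge monotonically to one endpoint under $g$ and to the other under $g^{-1}$.

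We next examine $Dg$ at an endpoint $p$. For $z\in\Gamma$, let $e(z)$ be the vector with first component $1$ whose slope is the upper right Dini derivative of $\Gamma$. Since $f$ preserves $\Gamma$, its direction, and the orientation of the plane, $Df\,e(z)$ is a positive multiple of $e(f(z))$.

By the twist condition, $Df$ sends a vector $\alpha e(z)+\beta\,\partial_I$ with $\alpha\ge0$ and $\beta>0$ to a vector of the same kind with $\alpha>0$. It follows that $Dg(p)$ has a positive eigenvalue, and that
$$\partial(\theta\circ g)/\partial I\ne0\quad\text{at }p. \tag{9}$$

So $p$ is either a saddle with positive multipliers, or has a nontrivial Jordan block with eigenvalue $1$. In the first case, the end of $\gamma$ lies on a stable or unstable curve of hyperbolic type. In the second, it lies on one of parabolic type, by Lemma 9 in §B applied to $g$ or $g^{-1}$. A compact subarc of $\gamma$ now contradicts Lemma 6. ∎

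## 8. Step Pulses and Oscillatory Neurons

### 8.1. Step pulses

Replace each $\delta$-pulse by a step of duration $T_s$ and height $J/T_s$, as in [6].

**Corollary 8.** *Fix $N\ge4$ and $J>2\sin(\pi/N)$, with $(N,J)\ne(4,2)$. For all sufficiently small $T_s>0$, the event-driven map has a compact invariant set of positive entropy, on which pulses do not overlap. If also $J<2$, then $\dim_H\partial\mathcal B>N-2$.*

*Proof.* A step acts on every potential by the Möbius map
$$v\mapsto\frac{v+E\beta}{1-\beta v},\qquad E=\frac J{T_s}-1,\quad\beta=\frac{\tan(\sqrt E\,T_s)}{\sqrt E}.$$
As $T_s\to0$, we have $\beta\to0$ and $E\beta\to J$. Describe the state by the potentials at the instant of a spike, increased by $J$. On compact sets of states with $v_1>1$, short pulses do not overlap, and the event-driven map converges to $F$ with all derivatives.

The leaves are unchanged, because the dynamics is still by Möbius maps. Horseshoes, transverse homoclinic orbits and entry into $\mathcal B$ therefore persist, and the last step of §6 applies. ∎

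### 8.2. Oscillatory neurons

Suppose that $v_i^2-1$ is replaced by $v_i^2+1$ in (1). Then, for every $N\ge4$ and every $J>0$, the unique splay state is Lyapunov stable and is accumulated by horseshoes.

Indeed, (3) holds with $Q(y)=(y+J/2)^2+1$ on the whole half-plane $x+y>0$. The function $4x^2-cQ(x)$ has one positive root, and its derivative there is positive. Hence $\kappa=c(1+J/(2x_+))-2$ satisfies $c-2<\kappa<2$.

The proof in §A then applies unless $N=4$ and $\kappa=1$. That case would give $x_+=J$ and $4J^2=9J^2/2+2$, which is impossible. In §5 the roots $\pm1$ become $\pm i$. With $w=i$, every $b_k$ has nonzero real part and so avoids them. The arguments of §7 are unchanged.

## 9. Conclusions

Above the onset of splay states, the network with $\delta$-pulses is integrable for three neurons, and for four neurons when one pulse carries a resting neuron exactly to threshold. It has positive entropy in every other case. This chaos needs no delay, heterogeneity or noise, and the planar firing rate equations cannot display it.

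For $N\ge4$, whenever the fast and slow splay states coexist, the separatrix between activity and rest contains the stable set of a horseshoe. Arbitrarily small changes of the initial potentials can then decide whether a long, irregular spike train continues or dies out.

Some questions remain. We give no lower bound for the entropy, and we do not show that chaotic orbits occupy positive volume. We do not decide whether chaos occurs for $N\ge4$ and $J\le2\sin(\pi/N)$. The horseshoes obtained for step pulses are not attractors, so they are compatible with the convergence to periodic states seen numerically in [6]. Whether short step pulses can produce a chaotic attractor is open.

## Appendix A. Birkhoff coefficients of the fast splay state

We prove Proposition 7. Substituting $x_n=x_+(1+\xi_n)$ in (4) gives
$$2(\xi_{n+1}+\xi_{n-1}-\kappa\xi_n)+(\xi_{n+1}+\xi_n)(\xi_n+\xi_{n-1})-c\,\xi_n^2=0.$$
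The circles of the truncated normal form (8) give solutions up to $O(\varepsilon^{2m+2})$ of the form $\xi_n=\sum_kA_ke^{ikn\Omega}$. We normalize $A_{\pm1}=\varepsilon$, so that $\varepsilon$ is asymptotically proportional to $|z|$. Then $A_0=O(\varepsilon^2)$ and $A_k=O(\varepsilon^{|k|})$. The first nonzero $B_j$ is detected by the first nonzero term of $2\cos\Omega-\kappa$.

With $\tau_k=2\cos k\Omega$, the Fourier modes satisfy
$$4(\tau_k-\kappa)A_k+\sum_{j+l=k}G_{j,l}A_jA_l=0,\qquad G_{j,l}=\tau_j+\tau_l+\tau_{j-l}+2-2c. \tag{10}$$

**First coefficient.** There are no resonances of order at most $4$, since $0<\omega<\pi/2$. Modes $0$ and $2$ give, to leading order,
$$A_0=\frac{\kappa^2+2\kappa-2c}{2(\kappa-2)}\,\varepsilon^2,\qquad A_2=-\frac{\kappa+2-c}{2(\kappa-2)(\kappa+1)}\,\varepsilon^2.$$
Mode $1$ then gives
$$2\cos\Omega-\kappa=\frac{(\kappa+2-c)\,\big[\kappa(\kappa+2)(\kappa+3)-2c(2\kappa+1)\big]}{4(2-\kappa)(\kappa+1)}\,\varepsilon^2+o(\varepsilon^2).$$
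Since $\kappa+2>c$, we have $B_1\ne0$ unless
$$2c=\frac{\kappa(\kappa+2)(\kappa+3)}{2\kappa+1}. \tag{11}$$
The right side is increasing for $\kappa>0$ and equals $4$ at $\kappa=1$. Thus (11) has the following consequences.

- For $N=3$, it gives $\kappa=\sqrt6-2$.
- For $N=4$, it gives $\kappa=1$. By (5) and (6), this is the excluded case $J=2$.
- For $N\ge5$, it gives $\kappa>1$.

In $0<\kappa<2$, resonances of order $5$ or $6$ occur only at $\kappa=(\sqrt5-1)/2$ and $\kappa=1$. So (8) holds with $m=2$ in the remaining cases.

**Second coefficient.** Assume (11). Then $\Omega=\omega+O(\varepsilon^4)$, so we may put $\Omega=\omega$ everywhere except in the linear term of mode $1$. Set $A_k=4(2\kappa+1)Z_k$, and renormalize so that $Z_{\pm1}=\varepsilon$. Equation (10) becomes
$$\ell_kZ_k+\sum_{j+l=k}g_{j,l}Z_jZ_l=0,\qquad \ell_k=\frac{\tau_k-\kappa}{\kappa-2},\quad g_{j,l}=\frac{(2\kappa+1)G_{j,l}}{\kappa-2}.$$
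Here $\ell_0=-1$, $\ell_2=\kappa+1$, $\ell_3=\kappa(\kappa+2)$, and
$$\begin{aligned}
g_{0,0}&=-(\kappa^2+7\kappa+4), & g_{1,0}=g_{1,1}&=-(\kappa+1)(\kappa+2),\\
g_{1,-1}=g_{2,1}&=\kappa(\kappa+2), & g_{2,0}&=3\kappa(\kappa+1),\\
g_{2,-1}&=2\kappa(\kappa+1)(\kappa+2), & g_{2,-2}&=\kappa(2\kappa+3)(\kappa^2+\kappa+1),\\
g_{3,-1}&=(\kappa+2)(2\kappa-1)(\kappa+1)^2, & g_{3,-2}&=\kappa(\kappa+1)(\kappa+2)(2\kappa^2-\kappa+1).
\end{aligned}$$
Modes $0$, $2$ and $3$ give, to the orders needed,
$$\begin{aligned}
Z_0&=2\kappa(\kappa+2)\varepsilon^2-6\kappa(\kappa+2)^2(3\kappa^2+\kappa-1)\varepsilon^4,\\
Z_{\pm2}&=(\kappa+2)\varepsilon^2-4(\kappa+2)^2(\kappa^2-\kappa+1)\varepsilon^4,\\
Z_{\pm3}&=-2(\kappa+2)\varepsilon^3.
\end{aligned}$$
Mode $1$ reads
$$\ell_1\varepsilon+2\varepsilon(g_{1,0}Z_0+g_{2,-1}Z_2)+2g_{3,-2}Z_3Z_{-2}=o(\varepsilon^5).$$
Therefore
$$2\cos\Omega-\kappa=4\kappa(2-\kappa)(\kappa+1)(\kappa+2)^3(3\kappa^2+8\kappa-8)\,\varepsilon^4+o(\varepsilon^4).$$
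The factor $3\kappa^2+8\kappa-8$ is positive for $\kappa>1$ and negative at $\sqrt6-2$. Hence $B_2\ne0$. ∎

## Appendix B. Stable curves at degenerate periodic points

Real stable curves at points of this kind were constructed by Fontich [7]. We give a direct proof, because Lemma 6 needs the wide complex domain $S_R$.

**Lemma 9.** *Let $p$ be a fixed point of a real analytic area-preserving map $g$, with both multipliers equal to $1$ and satisfying (9). Suppose that $p$ is not a limit of other fixed points. Let $\gamma$ be an invariant continuous graph over $\theta$, ending at $p$, whose points converge monotonically to $p$. Then the end of $\gamma$ lies on a stable curve of parabolic type.*

In §7.2, the argument for finiteness of the fixed points applies to all of $\mathcal A$, so the isolation hypothesis holds there.

*Proof.* **Local form.** Use the coordinates $\xi=\pm(\theta-\theta(p))$ and $\eta=\xi\circ g-\xi$. Choose the sign so that $\xi>0>\eta$ on $\gamma$. Then
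$$g(\xi,\eta)=(\xi+\eta,\ \eta+H(\xi,\eta)),$$
where $H$ vanishes to second order. Since $p$ is isolated, $H(\xi,0)=A\xi^k+\cdots$ with $A\ne0$ and $k\ge2$. Preservation of area gives $1+H_\eta-H_\xi=1+O(\xi^k)$ on $\eta=0$. Hence, with analytic remainders,
$$H=A\xi^k+O(\xi^{k+1})+O(\xi^{k-1}\eta)+O(\eta^2). \tag{12}$$

We have $A>0$. Otherwise (12) gives $H\le C\eta^2$ near $p$ for $\xi>0$. An orbit on $\gamma$ would then satisfy $|\eta_{n+1}|\ge|\eta_n|(1-C|\eta_n|)$. Since $\sum|\eta_n|<\infty$, this would prevent $\eta_n\to0$.

**Approximate solution.** Write $\Delta X(t)=X(t+1)-X(t)$. We seek $\varphi=(\xi,\Delta\xi)$ with $\Delta^2\xi=H(\xi,\Delta\xi)$. Put $\alpha=2/(k-1)$. Start from $X=C_0t^{-\alpha}$, where $C_0>0$ and $AC_0^{k-1}=\alpha(\alpha+1)$. This cancels the leading term of the residual $\mathcal R=\Delta^2X-H(X,\Delta X)$.

Add to $X$ a term $t^{-\beta}P(\log t)$, where $\beta>\alpha$ lies in $(k-1)^{-1}\mathbb Z$ and $P$ is a real polynomial. By (12), the residual changes by
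$$t^{-\beta-2}\,\big[\big((\beta-\partial)(\beta+1-\partial)-(\alpha+1)(\alpha+2)\big)P\big](\log t)$$
plus terms with higher powers of $1/t$. The operator in brackets maps polynomials onto polynomials. For any $M$, finitely many additions therefore give $\mathcal R=O(|t|^{-M-3})$ in $|\arg t|\le3\pi/4$.

**Exact solution.** Put $d(t)=\operatorname{Re}t+|\operatorname{Im}t|$. Then $d(t+1)=d(t)+1$ and $d\le\sqrt2|t|$. On holomorphic functions on $S_R$, use the norm
$$\|W\|=\max\big(\sup d^M|W|,\ \sup d^{M+1}|\Delta W|\big).$$
The operator $\mathcal TE(t)=\sum_{n\ge0}(n+1)E(t+n)$ satisfies $\Delta^2\mathcal TE=E$. For $R\ge M\ge3$, comparison with integrals gives $\|\mathcal TE\|\le(2/M)\sup d^{M+2}|E|$.

For $\|W\|\le1$ and $R$ large in terms of $M$, we have $X+W=O(d^{-\alpha})$ and $\Delta(X+W)=O(d^{-\alpha-1})$. The constants do not depend on $M$. At such points (12) gives $|H_\xi|\le C_1d^{-2}$ and $|H_\eta|\le C_1d^{-1}$, with $C_1$ independent of $M$. Thus
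$$W\mapsto\mathcal T\big[H(X+W,\Delta X+\Delta W)-H(X,\Delta X)-\mathcal R\big]$$
has Lipschitz constant at most $4C_1/M$ on the unit ball. Take $M\ge8C_1$ and then $R$ large. The map is then a contraction of this ball into itself.

Its fixed point gives a solution $\xi=X+W$, small on $S_R$ and real on the real axis. By Cauchy's estimate, $\xi'(t)\sim-\alpha C_0t^{-\alpha-1}$ in a narrow sector about the positive axis. So $\operatorname{Re}\xi'<0$ on a convex set $\{|\arg t|<\epsilon,\ \operatorname{Re}t>R'\}$, and $\xi$ is injective there. Hence $\varphi$ is a stable curve of parabolic type.

**Identification with $\gamma$.** Near $p$, both $\gamma$ and the real trace of $\varphi$ are forward invariant graphs over $\xi>0$, contained in $\eta<0$. Their points move monotonically to $p$.

Suppose that they are disjoint near $p$. Together with a segment $\xi=\xi_0$, for small $\xi_0$, they bound a curvilinear triangle. The image of this segment lies in $0<\xi<\xi_0$. By injectivity of $g$, it meets the two graphs only at its endpoints. The triangle is therefore mapped onto a part of itself with smaller area, which is impossible.

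So the graphs meet arbitrarily close to $p$. If they differed somewhere between $p$ and such a meeting point, they would bound a lens of positive area. The boundaries of its iterates would shrink to $p$, again contradicting preservation of area. Hence the graphs coincide near $p$. ∎
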